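# Logarithmically Many Random Examples Can Immunize Structured State Space Models Against Clean-Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Correctly labeled data can harm a structured state space model (SSM). Slutzky, Alexander, Razin and Cohen found a training set on which gradient flow generalizes, and a single correctly labeled sequence whose addition makes it fit the data and fail. We ask how many ordinary (Gaussian) sequences a training set must contain before no such attack exists. For sequences of length $\kappa$, linear algebra suggests $\kappa$. We prove that logarithmically many suffice when the SSM's input and output weights agree in sign, as they do in the known poisoning and extrapolation theorems. For a teacher of dimension $d^*$, about $2d^*+4.4\ln\kappa$ sequences rule out every attack, whatever the student's dimension and wherever the eigenvalues lie. In the setting of the original poisoning theorem, we locate a sharp threshold at $\frac1\pi\ln\kappa$. Above it, every student that fits the data equals the teacher. Below it, one clean example still diverts gradient flow to a zero-loss solution with generalization error at least $1/2$.

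## 1 Introduction

An overparameterized model has many ways of fitting its training set, and the implicit bias of the optimizer chooses among them. For structured state space models (SSMs), this choice has been studied with data labeled by a low dimensional teacher. Cohen-Karlik et al. [2] trained on infinitely many Gaussian sequences. They proved that if gradient flow from a balanced initialization converges to zero loss, the student matches the teacher on sequences of every length. Slutzky et al. [1] trained on a single sequence. They proved that the student generalizes, and that a second, correctly labeled sequence can stop it from doing so. This is *clean-label poisoning*.

The two results lie at opposite ends of a scale, and we ask where the transition occurs:

> *How many ordinary examples make an SSM immune to clean-label poisoning?*

If the training sequences have length $\kappa$, then $\kappa$ Gaussian examples span the input space and carry as much information as infinitely many. With fewer, unobserved directions remain, and an adversary might push the student along them.

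We make two contributions. The first (Theorem 1) shows that almost all of these directions are unavailable to a student whose input and output weights agree in sign. For a teacher of dimension $d^*$, immunity sets in at about $2d^*+4.4\ln\kappa$ examples. The term $2d^*$ is the teacher's number of degrees of freedom, so unlimited overparameterization costs only an *additive* logarithm. No stability or eigenvalue separation is assumed. This yields a finite-sample version of the theorem of [2] that tolerates any amount of clean poison. For this class of systems it also improves on the $O(d^*\log^2\kappa)$ bound known for identification by the Hankel nuclear norm, which requires specially shaped inputs [3, 4].

The second contribution (Theorem 2) shows that the logarithm is real. In the setting of [1], there is a sharp threshold at $\frac1\pi\ln\kappa$ Gaussian examples. Below it we construct an attack and prove that gradient flow converges, with and without the poison. Related work is discussed in Appendix A.

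## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. The vector $\mathbf e_1$ is the first standard basis vector, and $\delta_a$ is the unit mass at $a$. The space of real polynomials of degree less than $k$ is $\mathcal P_k$. Polynomials and power series carry the Euclidean inner product of their coefficients, so that $\|Q\|^2=\frac1{2\pi}\int_0^{2\pi}|Q(e^{i\theta})|^2d\theta$.

### 2.2 Structured State Space Models (SSMs)

An SSM of dimension $d$ consists of real matrices $A=\mathrm{Diag}(a_1,\dots,a_d)$, $B=(b_1,\dots,b_d)^\top$ and $C=(c_1,\dots,c_d)$. Its *impulse response* is $h_l=CA^lB$ for $l\ge0$, and its *spectral measure* is $\mu=\sum_jb_jc_j\delta_{a_j}$. Its output on $\mathbf x\in\mathbb R^\kappa$ is

$$\phi(\mathbf x)=\sum_{l=0}^{\kappa-1}h_lx_{\kappa-l}=\int P_{\mathbf x}\,d\mu,\qquad P_{\mathbf x}(z):=\sum_{l=0}^{\kappa-1}x_{\kappa-l}z^l .$$

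We call an SSM *aligned* if $b_jc_j\ge0$ for all $j$. Balanced SSMs ($B=C^\top$), used in [2], are aligned. So are those with $B=C^\top=\mathbf 1$, used in [1].

### 2.3 Teacher-Student Setting

The teacher is an aligned SSM of dimension $d^*$, and its quantities carry a star. We assume $\kappa>2d^*$. An example $(\mathbf x,y)$ is *clean* if $y=\phi^*(\mathbf x)$. *Gaussian examples* are clean examples with independent inputs drawn from $\mathcal N(\mathbf 0,I_\kappa)$. The student is trained by gradient flow on the mean squared error. As in [1], its *generalization error over length $k$* is $\max_{l<k}|h_l-h_l^*|$.

**Definition 1.** A training set is *immune*, for a class of students, if every student in the class that fits it exactly has $\mu=\mu^*$.

Immunity passes to supersets. An adversary may therefore inspect the data and the initialization, and add any number of clean examples of any norm and length. If training then reaches zero loss within the class, the generalization error is zero over every length.

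## 3 Theoretical Analysis

### 3.1 Immunity

**Theorem 1.** *Let $\Delta:=2d^*+4.4\ln\kappa+8$ and $t>0$, and draw $n$ Gaussian examples $(\mathbf x^{(i)},y^{(i)})$. With probability at least $1-e^{-t^2/2}$, every aligned student, of every dimension, satisfies*

$$\big(\sqrt{n-1}-\sqrt\Delta-t\big)\Big(\sum_{l<\kappa}(h_l-h^*_l)^2\Big)^{1/2}\le\Big(\sum_{i=1}^n\big(\phi(\mathbf x^{(i)})-y^{(i)}\big)^2\Big)^{1/2}.\tag{1}$$

*On this event, if $n>1+(\sqrt\Delta+t)^2$, the examples are immune for the class of aligned students.*

*Proof sketch (proof in Appendix C).* We project out the directions in which the teacher's own parameters move the impulse response. What remains of a student's error lies in the cone spanned by a single curve, indexed by $a\in\mathbb R$. After normalization, this curve has length $O(\log\kappa)$ for every teacher. Descartes' rule of signs shows that no two of its points form an obtuse angle. These two facts bound the statistical dimension of the cone by $O(\log\kappa)$, and Gordon's inequality gives (1). ∎

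**Corollary 1.** *Suppose the training set consists of $n>1+(\sqrt\Delta+t)^2$ Gaussian examples and arbitrary further clean examples. Train $A$, $B$ and $C$ by gradient flow from an initialization with $B=C^\top$. On the event of Theorem 1, any zero-loss limit has zero generalization error over every length.*

*Proof.* The loss depends on $b_j,c_j$ only through their product. Hence $b_j-c_j$ solves a homogeneous linear differential equation and stays zero, so the limit is aligned. ∎

#### 3.1.1 Interpretation

**Few examples are needed.** For $d^*=10$ and $\kappa=10^6$, Theorem 1 gives immunity with probability $0.99$ from $160$ examples.

**Damage is visible.** An adversary might prevent training from reaching zero loss. By (1), an aligned student with a large error over length $\kappa$ has a large residual on the Gaussian examples. This holds even though those examples were used in training and were known to the adversary.

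**The term $2d^*$ is necessary.** Suppose $\mu^*$ has $d^*$ distinct atoms and $n\le2d^*$. The Jacobian of the $n$ outputs with respect to the atoms and their masses is a Gaussian matrix times a confluent Vandermonde matrix of rank $2d^*$. It is almost surely surjective. By the implicit function theorem, the effect of a small additional atom can then be canceled, so the examples are not immune.

### 3.2 The Threshold for Clean-Label Poisoning

We now adopt the setting of Theorem 1 in [1].

**Assumption 1.** The length $\kappa$ is odd. The student has dimension $d>\kappa$, and only $A$ is trained, with $B=C^\top=\mathbf 1$. The teacher has $d^*=2$ and $\mu^*=\delta_1+(d-1)\delta_0$.

The training set poisoned in [1] is the single example $(\mathbf e_1,1)$. Let $\mathcal S_N$ consist of $N\ge1$ copies of it together with $n$ Gaussian examples. Immunity does not depend on $N$. A large $N$ keeps the Gaussian examples from disturbing the unpoisoned dynamics.

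**Definition 2.** The Gaussian examples *admit an attack* if, for every $k\in\mathbb N$, $\epsilon>0$ and neighborhood $\mathcal O$ of the origin in $\mathbb R^d$, there exist $N$, a clean example $(\mathbf x^\dagger,y^\dagger)$ of length $\kappa$, and a non-empty open set $\mathcal I\subset\mathcal O$, such that from every initialization in $\mathcal I$:

- gradient flow on $\mathcal S_N$ converges to a zero-loss point whose generalization error over length $k$ is at most $\epsilon$; and
- once $(\mathbf x^\dagger,y^\dagger)$ is appended, it converges to a zero-loss point whose generalization error is at least $1/2$ over every length greater than two.

Immunity and admitting an attack exclude each other. The next theorem shows that, outside a window of width $O(\sqrt{\ln\kappa})$, one of them holds with high probability.

**Theorem 2.** *Under Assumption 1, let $\kappa\to\infty$ and write $n=\frac1\pi\ln\kappa+s_\kappa\sqrt{\ln\kappa}$, where $n\ge1$. Uniformly in $d>\kappa$:*

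1. *if $s_\kappa\to+\infty$, then with probability tending to one $\mathcal S_N$ is immune for every $N$;*
2. *if $s_\kappa\to-\infty$, then with probability tending to one the Gaussian examples admit an attack. The last two elements of $\mathbf x^\dagger$ can be taken to be zero.*

*Proof sketch (proof in Appendix D).* Fitting $(\mathbf e_1,1)$ confines the student's eigenvalues to $[-1,1]$. The corresponding part of the cone has statistical dimension at most $\frac1\pi\ln\kappa+O(\ln\ln\kappa)$, which gives the first claim.

Below the threshold, the contributions of single eigenvalues to the $n$ outputs surround the origin of $\mathbb R^n$. Brouwer's theorem turns this into an exact, non-generalizing solution in which every eigenvalue has unit weight. We then design a sequence whose gradient flow connects the vicinity of the origin to that solution. Finally, a Łojasiewicz inequality that is uniform in the weight of one example shows that the remaining examples do not spoil either trajectory. ∎

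The poison in [1] works through large elements near the end of a sequence. The last claim of Theorem 2 shows that screening the final two elements does not suffice as a defense.

## 4 Limitations

Our results need alignment and real eigenvalues. Without alignment, no number of length-$\kappa$ examples gives immunity when $d>\kappa$ [2]. Immunity does not assert that gradient flow reaches zero loss. Theorem 2 is asymptotic, and its lower-order terms matter at practical lengths. Its attack depends on the Gaussian examples and may have large norm. As in [1], the attack is proved for an open set of initializations that may have small volume. We report no experiments.

## 5 Conclusion

An aligned SSM is exposed to clean-label poisoning only while it has seen very few ordinary examples. Beyond the teacher's degrees of freedom, the number required is logarithmic in the sequence length. In the setting where the phenomenon was discovered, it is $(\frac1\pi+o(1))\ln\kappa$. Whether a comparable sign condition protects SSMs with complex eigenvalues or several layers remains open.

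## References

[1] Y. Slutzky, Y. Alexander, N. Razin, N. Cohen. The implicit bias of structured state space models can be poisoned with clean labels. *NeurIPS*, 2025. arXiv:2410.10473.

[2] E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*, 2023.

[3] Y. Sun, S. Oymak, M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673.

[4] J.-F. Cai, X. Qu, W. Xu, G.-B. Ye. Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. *Appl. Comput. Harmon. Anal.*, 2016.

[5] A. Shafahi et al. Poison frogs! Targeted clean-label poisoning attacks on neural networks. *NeurIPS*, 2018.

[6] A. Blum, S. Hanneke, J. Qian, H. Shao. Robust learning under clean-label attack. *COLT*, 2021.

[7] G. Katzhendler, G. Yehudai, G. Vardi. Implicit bias in state space models and linear autoregressive training. arXiv:2611.10237.

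[8] A. Kamber, R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584.

[9] A. Bruckstein, M. Elad, M. Zibulevsky. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. *IEEE Trans. Inf. Theory*, 2008.

[10] Y. de Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.

[11] K. Geyer, A. Kyrillidis, A. Kalev. Low-rank regularization and solution uniqueness in over-parameterized matrix sensing. *AISTATS*, 2020.

[12] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[13] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[14] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

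[15] A. Edelman, E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 1995.

[16] M. Yattselev, A. Yeager. Zeros of real random polynomials spanned by OPUC. *Indiana Univ. Math. J.*, 2019.

[17] D. B. Hunter. The positive-definiteness of the complete symmetric functions of even order. *Math. Proc. Cambridge Philos. Soc.*, 1977.

[18] S. Matsumoto, T. Shirai. Correlation functions for zeros of a Gaussian power series and Pfaffians. *Electron. J. Probab.*, 2013. Numbering as in arXiv:1212.6108.

[19] F. Götze, Z. Kabluchko, D. Zaporozhets. Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184.

[20] Z. Kabluchko. Ornstein–Uhlenbeck spirals: absorption probabilities and conic intrinsic volumes. arXiv:2610.37911.

[21] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.

[22] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

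## Appendix A: Related Work

Clean-label poisoning was demonstrated in [5]. Sample complexity under an unlimited clean-label attack was studied for classification in [6]. The closest works on SSMs are [1, 2]. Later analyses address implicit bias in classification and autoregressive training [7], and the effect of the learning rate on length generalization [8]. To our knowledge, none of these bounds the amount of data that excludes poisoning of an SSM.

In system identification, the Hankel nuclear norm recovers a system of order $d^*$ from $O(d^*\log^2\kappa)$ inputs with a shaped variance profile [3, 4]. With white inputs it needs a power of $\kappa$, even for the aligned teacher $h_l^*\equiv1$ [3]. Those upper bounds cover more systems than ours. For aligned systems, Theorem 1 removes both the shaping and the logarithmic factor multiplying $d^*$.

That positivity alone can force uniqueness is a known principle [9, 10, 11]. The squared annihilating polynomial used below is the classical certificate for it, and [2] also relies on uniqueness in the moment problem. The reduction of recovery to the size of a cone comes from [12, 13, 14]. Our contribution to Theorem 1 is a bound on that size which holds for every teacher.

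The length of the normalized moment curve appears in [15], and the first bound in Lemma 3 also follows from a formula in [16]. Lemma 2 is akin to Hunter's positivity theorem [17]. Cones spanned by Gaussian processes are studied in [19, 20]. We evaluate the constant $1/\pi$ with a sign correlation formula from [18]. Lemma 6 adapts the method of Łojasiewicz and Kurdyka [21].

## Appendix B: Extensions of Theorem 1

**Symmetric transition matrices.** A system with symmetric $A$ and $B=C^\top$ becomes an aligned diagonal SSM after an orthogonal change of basis. Theorem 1 therefore covers the balanced models of [2].

**Label noise.** Suppose the labels of the Gaussian examples are perturbed by $\boldsymbol\nu\in\mathbb R^n$. If an aligned student fits the perturbed labels at least as well as the teacher does, the right side of (1) is at most $2\|\boldsymbol\nu\|$.

## Appendix C: Proof of Theorem 1 (Immunity)

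### C.1 Setting and Additional Notation

The *statistical dimension* [13] of a closed convex cone $K$ in a Euclidean space is

$$\mathrm{sd}(K):=\mathbb E\sup_{w\in K}\big(2\langle\mathbf g,w\rangle-\|w\|^2\big),$$

where $\mathbf g$ is standard Gaussian. The supremum equals the squared norm of the projection of $\mathbf g$ onto $K$. The statistical dimension is monotone and does not depend on the ambient space. It is continuous along increasing unions, by monotone convergence. Adding a subspace orthogonal to $K$ increases it by the dimension of that subspace.

Let $\kappa'$ be the largest odd integer not exceeding $\kappa$, and set

$$D(z):=\prod_{j=1}^{d^*}(z-a^*_j)^2,\qquad E:=\mathcal P_{\kappa'-2d^*},\qquad\langle p,q\rangle_E:=\langle Dp,Dq\rangle .$$

For $a\in\mathbb R$, define $u_a\in E$ by $\langle u_a,p\rangle_E=p(a)$ for all $p\in E$. It is non-zero because $1\in E$. Put $\hat u_a:=u_a/\|u_a\|_E$. For $J\subseteq\mathbb R$, let $K(J)$ be the closed conic hull of $\{u_a:a\in J\}$, and let

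$$T(J):=(DE)^\perp\oplus D\,K(J)\subseteq\mathcal P_\kappa .$$

Then

$$\mathrm{sd}(T(J))=2d^*+\kappa-\kappa'+\mathrm{sd}(K(J)).\tag{2}$$

**Lemma 1.** *If an aligned student has all its eigenvalues in $J$, then $w:=\sum_{l<\kappa}(h_l-h_l^*)z^l$ lies in $T(J)$. If $w=0$, then $\mu=\mu^*$.*

*Proof.* For $Q\in\mathcal P_\kappa$ we have $\langle w,Q\rangle=\int Q\,d(\mu-\mu^*)$. Since $D$ vanishes on the support of $\mu^*$, every $p\in E$ satisfies

$$\langle w,Dp\rangle=\int Dp\,d\mu=\Big\langle\int D(a)u_a\,d\mu(a),\,p\Big\rangle_E .$$

As $D\ge0$ and $\mu\ge0$, the projection of $w$ onto $DE$ lies in $DK(J)$.

If $w=0$, then $\int D\,d\mu=0$, so $\mu$ is supported on $\{a_j^*\}$. Lagrange interpolation on this set shows that the masses of $\mu$ and $\mu^*$ agree. ∎

### C.2 Geometry of the Cone

**Lemma 2.** *For all $x,y\in\mathbb R$, $\langle u_x,u_y\rangle_E\ge0$.*

*Proof.* We prove this for every monic $D$ of degree $2d^*$ with real roots. The quantity $\langle u_x,u_y\rangle_E=u_y(x)$ is continuous in $(D,x,y)$. Set $r:=2d^*+1$. We may thus assume that the roots $y_1,\dots,y_{r-1}$ of $D$ and the point $y_r:=y$ are distinct and non-zero.

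The polynomial $S_j(z):=\sum_{l<\kappa'}(y_jz)^l$ represents evaluation at $y_j$ on $\mathcal P_{\kappa'}$. Within that space, $DE$ is the orthogonal complement of $S_1,\dots,S_{r-1}$, and the projection of $S_r$ onto $DE$ is $D(y)\,Du_y$. Hence $Du_y$ is a linear combination of $S_1,\dots,S_r$. Since $(1-y_jz)S_j=1-(y_jz)^{\kappa'}$,

$$Q:=u_y\cdot D\prod_{j=1}^r(1-y_jz)=U+z^{\kappa'}V\qquad\text{for some }U,V\in\mathcal P_r .$$

Let $\tilde Q:=U+z^rV$. Both $\kappa'$ and $r$ are odd, and $\kappa'\ge r$. So the sequence of non-zero coefficients is the same for $Q(z)$ and $\tilde Q(z)$, and likewise for $Q(-z)$ and $\tilde Q(-z)$.

Two consecutive non-zero terms of $\tilde Q$ whose exponents differ by $e$ produce at most $\min\{e,2\}$ sign changes in $\tilde Q(z)$ and $\tilde Q(-z)$ together. The total is therefore at most $2r-1$, and at most $2r-2$ if $Q(0)=0$. By Descartes' rule, this total bounds the number of non-zero real roots of $Q$, counted with multiplicity.

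The factor $D\prod_j(1-y_jz)$ already supplies $2r-1$ such roots. Thus $u_y$ has no real root. Since $u_y(y)=\|u_y\|_E^2>0$, it is positive everywhere. ∎

**Lemma 3.** *For all $a\in\mathbb R$, $\big\|\frac{d}{da}\hat u_a\big\|_E\le\min\big\{|1-a^2|^{-1},\,(2d^*+1)\kappa\big\}$.*

*Proof.* The derivative of $\hat u_a$ is the component of $\frac d{da}u_a$ orthogonal to $u_a$, divided by $\|u_a\|_E$. Its norm is therefore the maximum of $|p'(a)|/\|u_a\|_E$ over all $p\in E$ with $\|p\|_E\le1$ and $p(a)=0$. Fix such a $p$.

The polynomial $\tilde p:=p\cdot(1-az)/(z-a)$ lies in $E$ and has the same modulus as $p$ on the unit circle. Hence $|(1-a^2)p'(a)|=|\tilde p(a)|\le\|u_a\|_E$. This is the first bound.

For the second, let $q:=Dp=\sum_jq_jz^j$. Then $Dp'=q'-\sum_\zeta q/(z-\zeta)$, where $\zeta$ runs over the $2d^*$ roots of $D$ with multiplicity. The $l$th coefficient of $q/(z-\zeta)$ is $\sum_{j>l}q_j\zeta^{j-l-1}$. When $|\zeta|>1$ we rewrite it as $-\sum_{j\le l}q_j\zeta^{j-l-1}$. In both cases we convolve $q$ with at most $\kappa$ numbers of modulus at most one, so $\|q/(z-\zeta)\|\le\kappa$. Also $\|q'\|\le\kappa$. Hence $|p'(a)|\le\|p'\|_E\|u_a\|_E\le(2d^*+1)\kappa\|u_a\|_E$. ∎

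For an interval $J$, let $\mathrm{len}(J)$ be the length of the curve $(\hat u_a)_{a\in J}$.

**Lemma 4.** *For $J,J'\subseteq\mathbb R$, $\mathrm{sd}(K(J\cup J'))\le\mathrm{sd}(K(J))+\mathrm{sd}(K(J'))$. For every interval $J$, $\mathrm{sd}(K(J))\le1.1\,(1+\mathrm{len}(J))$.*

*Proof.* By Lemma 2, $\|w+w'\|_E^2\ge\|w\|_E^2+\|w'\|_E^2$ for $w\in K(J)$ and $w'\in K(J')$. The first claim follows from the definition of $\mathrm{sd}$.

For the second claim, it suffices by subdivision and exhaustion to prove $\mathrm{sd}(K(J))\le1.1$ when $J$ is compact and $\mathrm{len}(J)\le1$. Every point of such an arc is within angle $1/2$ of its midpoint. So $w=\sum_i\lambda_i\hat u_{a_i}$ with $\lambda_i\ge0$ satisfies $\|w\|_E\ge\cos(\frac12)\sum_i\lambda_i$. Writing $Z_a:=\langle\mathbf g,\hat u_a\rangle_E$, we obtain

$$2\langle\mathbf g,w\rangle_E-\|w\|_E^2\le\frac{\max_{a\in J}(Z_a)_+^2}{\cos^2(\frac12)}\le\frac{(Z_{\min J})_+^2+\int_J2(Z_a)_+(Z_a')_+\,da}{\cos^2(\frac12)} .$$

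The Gaussian variables $Z_a$ and $Z_a'$ are independent, since $\hat u_a$ has constant norm. The right side thus has expectation $\big(\frac12+\frac1\pi\mathrm{len}(J)\big)/\cos^2(\frac12)<1.1$. ∎

### C.3 Concluding the Proof

We have $(2d^*+1)\kappa\le\kappa^2$. Apply the second bound of Lemma 3 within distance $\varepsilon:=1/(2\kappa^2)$ of $\pm1$, and the first bound elsewhere:

$$\mathrm{len}(\mathbb R)\le\ln\frac{2-\varepsilon}{\varepsilon}+\ln\frac{2+\varepsilon}{\varepsilon}+4\varepsilon\kappa^2\le4\ln\kappa+2\ln4+2 .$$

Lemma 4 and (2) give $\mathrm{sd}(T(\mathbb R))\le\Delta$.

The student's residual on the $i$th example is $\langle P_{\mathbf x^{(i)}},w\rangle$, and the $P_{\mathbf x^{(i)}}$ are independent standard Gaussian elements of $\mathcal P_\kappa$. Lemma 1 and Theorem 3(a) of Appendix E yield (1). If the prefactor in (1) is positive, an exact fit forces $w=0$, and hence $\mu=\mu^*$. ∎

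## Appendix D: Proof of Theorem 2 (Threshold)

Section D.1 proves the first claim. For the second, Section D.2 constructs a non-generalizing solution, Section D.3 constructs the poison, and Section D.4 analyzes the two trajectories.

Throughout, $\kappa$ is large, $m:=\kappa-1$ is even, and $\rho:=1-(\ln\kappa)^2/\kappa$. Thus $\rho^\kappa$ decays faster than any power of $\kappa$, and

$$\Lambda:=\tfrac1\pi\ln\tfrac{1+\rho}{1-\rho}=\tfrac1\pi\ln\kappa+O(\ln\ln\kappa).$$

For $|x|<1$, let $s_x(z):=\sum_{l\ge0}(xz)^l$, so that $\langle s_x,s_y\rangle=1/(1-xy)$. For a finite set $F\subset(-1,1)$, let $\mathcal C_F$ be the conic hull of $\{s_x:x\in F\}$.

The cosine of the angle between $s_x$ and $s_y$ is $1/\cosh\tau$, where $\tau=|\operatorname{artanh}x-\operatorname{artanh}y|$. This angle is at most $\tau$, and is asymptotic to $\tau$ as $\tau\to0$. Lemma 5 therefore gives

$$\sup_{F\subset[-\rho,\rho]\text{ finite}}\mathrm{sd}(\mathcal C_F)=\Lambda+\tfrac12 .\tag{3}$$

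### D.1 Immunity Above the Threshold

A student that fits $(\mathbf e_1,1)$ has $\sum_ja_j^m=1$, so its eigenvalues lie in $[-1,1]$. By Lemma 1, Theorem 3(a) and (2), it suffices to prove

$$\mathrm{sd}(K([-1,1]))\le\tfrac1\pi\ln\kappa+O(\ln\ln\kappa)\qquad\text{for }D=z^2(z-1)^2.\tag{4}$$

Indeed, (4) and $s_\kappa\to+\infty$ imply $\sqrt{n-1}-\sqrt{\mathrm{sd}(T([-1,1]))}\to\infty$.

By Lemma 3, $\mathrm{len}([\rho,1])$ and $\mathrm{len}([-1,-\rho])$ are at most $1+\ln(5\ln^2\kappa)$. By Lemma 4, these intervals contribute $O(\ln\ln\kappa)$. It remains to treat $[-\rho,\rho]$.

Let $L:=\kappa-2$. Multiplication by $(z-1)^2$ maps $E$ isometrically onto $\mathcal V:=\{q\in\mathcal P_L:q(1)=q'(1)=0\}$. It sends $u_x$ to $(1-x)^{-2}\Pi s_x$, where $\Pi$ is the orthogonal projection onto $\mathcal V$. So $K(F)$ is isometric to $\Pi\mathcal C_F$.

The orthogonal complement of $\mathcal V$ in $\mathcal P_L$ has an orthonormal basis $\psi_0,\psi_1$ whose coefficient sequences are constant and centered linear, respectively. Both sequences are monotone and bounded in modulus by $\sqrt{3/L}$. Summation by parts gives $|\psi_i(x)|\le4\sqrt{3/L}/(1-x)$ for $|x|<1$. Using $1-xy\le(1-x)+(1-y)$, we get, for $x,y\in[-\rho,\rho]$,

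$$\langle\Pi s_x,\Pi s_y\rangle=\frac{1-(xy)^L}{1-xy}-\sum_{i=0}^1\psi_i(x)\psi_i(y)\ge\frac{1-\varepsilon}{1-xy},\qquad\varepsilon:=\rho^{2L}+\frac{192}{L(1-\rho)}=O(\ln^{-2}\kappa).$$

Hence $\|\Pi w\|^2\ge(1-\varepsilon)\|w\|^2$ for $w\in\mathcal C_F$, whenever $F\subset[-\rho,\rho]$. Take $\mathbf g$ standard Gaussian in the span of $\mathcal V$ and $\mathcal C_F$. Then

$$\mathrm{sd}(\Pi\mathcal C_F)\le\frac1{1-\varepsilon}\,\mathbb E\sup_{w\in\mathcal C_F}\big(2\langle\Pi\mathbf g,w\rangle-\|w\|^2\big)\le\frac{\mathrm{sd}(\mathcal C_F)}{1-\varepsilon}.$$

The last step is Jensen's inequality: the supremum is convex in its Gaussian argument, and $\Pi\mathbf g=\mathbb E[\mathbf g\mid\Pi\mathbf g]$. Letting $F$ increase to a dense subset of $[-\rho,\rho]$ and using (3) proves (4). ∎

### D.2 A Non-Generalizing Solution Below the Threshold

From now on $s_\kappa\to-\infty$, so $n\le\ln\kappa$ and $\sqrt\Lambda-\sqrt n\to\infty$. Define

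$$\mathbf v(a):=\big(P_{\mathbf x^{(i)}}(a)-P_{\mathbf x^{(i)}}(0)\big)_{i=1}^n,\qquad f(\mathbf a):=\sum_ja_j^m-1,\qquad H(\mathbf a):=\Big\|\sum_j\mathbf v(a_j)-\mathbf v(1)\Big\|^2 .$$

The loss on $\mathcal S_N$ is a positive multiple of $Nf^2+H$. Such multiples only rescale time, and we ignore them.

**Proposition 1.** *With probability tending to one:*

*(a) the convex hull of $\mathbf v([-\rho,\rho])$ contains the closed ball of radius $\eta:=(4\ln\kappa)^{-5}$ about the origin;*

*(b) $\|\mathbf v(a)\|\le\kappa^{2/3}$ for all $a\in[-1,1]$.*

*Proof.* We have $\mathbb E\|\mathbf v'(a)\|^2\le n\min\{\kappa^3,2(1-|a|)^{-3}\}$. So $\mathbb E\int_{-1}^1\|\mathbf v'\|=O(\sqrt{n\kappa})$. Since $\mathbf v(0)=\mathbf 0$, Markov's inequality gives (b).

For (a), write $\mathbf v(a)=a\boldsymbol\xi+a^2\mathbf G(a)$. We may regard $\mathbf G$ as the first $\kappa-2$ terms of a power series $\mathbf G_\infty$ with independent standard Gaussian coefficients in $\mathbb R^n$. Put $\Gamma:=\ln\kappa$. Bounding the series termwise and using Markov's inequality, with probability tending to one,

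$$\max_{[-\rho,\rho]}\|\mathbf G-\mathbf G_\infty\|\le1,\qquad\max_{[-1/2,1/2]}\big(\|\mathbf G\|+\|\mathbf G'\|\big)\le\Gamma .$$

By (3), choose a finite $F\subset[-\rho,\rho]$ with $\mathrm{sd}(\mathcal C_F)\ge\Lambda$. The family $(\mathbf G_\infty(x))_{x\in F}$ is distributed as the image of $(s_x)_{x\in F}$ under a standard Gaussian map into $\mathbb R^n$. By Theorem 3(b), with probability tending to one, every unit vector $\boldsymbol\theta$ has a unit vector $w=\sum_x\lambda_xs_x$, $\lambda_x\ge0$, with $\sum_x\lambda_x\langle\boldsymbol\theta,\mathbf G_\infty(x)\rangle\ge2$. Here $\sum_x\lambda_x=w(0)\le1$. So some $a_0\in F$ has $\langle\boldsymbol\theta,\mathbf G(a_0)\rangle\ge1$.

If $|a_0|<1/(2\Gamma)$, move $a_0$ to the nearer of $\pm1/(2\Gamma)$, which loses at most $1/2$. In either case $a_0^2\langle\boldsymbol\theta,\mathbf G(a_0)\rangle\ge2\eta_1$, where $\eta_1:=(4\Gamma)^{-2}$. There are now two cases.

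- If $|\langle\boldsymbol\theta,\boldsymbol\xi\rangle|\le\eta_1$, then $\langle\boldsymbol\theta,\mathbf v(a_0)\rangle\ge\eta_1\ge\eta$.
- Otherwise, one of $a=\pm\eta_1/(2\Gamma)$ gives $\langle\boldsymbol\theta,\mathbf v(a)\rangle\ge\eta_1^2/(4\Gamma)=\eta$.

The support function of the convex hull is thus at least $\eta$ in every direction, which proves (a). ∎

The rest of the proof is deterministic, on the event of Proposition 1. Let $\beta:=(2/3)^{1/m}$, and note that $\rho<\beta$.

**Proposition 2.** *There is $\hat{\mathbf a}\in\mathbb R^d$ with at most $\kappa$ non-zero entries such that*

$$f(\hat{\mathbf a})=H(\hat{\mathbf a})=0,\qquad\hat a_1=\beta>\max_{j\ge2}|\hat a_j|,\qquad\sum_j\hat a_j^2\ge1.9 .$$

*Proof.* Apply Carathéodory's theorem to the $2n$ points at distance $\eta$ from the origin on the coordinate axes. This gives $r:=2n(n+1)$ points $t_i\in[-\rho,\rho]$ and continuous functions $\lambda_i$ on $\mathbb R^n$ with

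$$\mathbf y=\sum_{i=1}^r\lambda_i(\mathbf y)\mathbf v(t_i),\qquad0\le\lambda_i(\mathbf y)\le\|\mathbf y\|/\eta .$$

Let $R:=(2r+3)\kappa^{2/3}$ and $M:=\lceil R/\eta\rceil$. For large $\kappa$ we have $rM+2\le\kappa<d$.

For $\|\mathbf y\|\le R$, define $\mathbf a(\mathbf y)$ as follows. Entries $3,\dots,rM+2$ are the numbers

$$t_i\min\{1,(\lambda_i(\mathbf y)-l+1)_+\},\qquad i\in[r],\ l\in[M],$$

and all later entries are zero. Set $a_1:=\beta$ and $a_2:=(\frac13-\sum_{j\ge3}a_j^m)^{1/m}$. Since $\sum_{j\ge3}a_j^m\le\kappa\rho^m\le\frac16$, we have $6^{-1/m}\le a_2<\beta$. Thus $\mathbf a(\mathbf y)$ is continuous in $\mathbf y$ and has every required property except possibly $H=0$.

Among the entries associated with $i$, the first $\lfloor\lambda_i\rfloor$ equal $t_i$ and at most one other is non-zero. Their total contribution to $\sum_j\mathbf v(a_j)$ differs from $\lambda_i\mathbf v(t_i)$ by at most $2\kappa^{2/3}$. Hence $\Psi(\mathbf y):=\sum_j\mathbf v(a_j(\mathbf y))-\mathbf v(1)$ satisfies $\|\mathbf y-\Psi(\mathbf y)\|\le R$.

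By Brouwer's theorem, $\mathbf y\mapsto\mathbf y-\Psi(\mathbf y)$ has a fixed point in the closed ball of radius $R$. At that point $\Psi=\mathbf 0$, so $H=0$. ∎

### D.3 The Poison

Let $\mathsf T$ be the Chebyshev polynomial of degree $m/2-1$, and set

$$W(a):=\int_0^ax\,\mathsf T(x/\beta)^2dx .$$

This is an even polynomial of degree $m$, with $0\le W\le\frac12$ on $[-\beta,\beta]$.

For $x\in[\sqrt\beta,1]$ we have $x/\beta\ge1+\frac1{5m}$. Since $\mathsf T(1+\varepsilon)\ge\frac12(1+\sqrt{2\varepsilon})^{m/2-1}$, the integrand is $e^{\Omega(\sqrt m)}$ on this interval, whose length is $\Theta(1/m)$. So for large $\kappa$, $W(1)>\kappa\ge\sum_jW(\hat a_j)$. Define

$$\lambda:=\frac{\frac12\big(\sum_j\hat a_j^2-1\big)}{W(1)-\sum_jW(\hat a_j)}>0,\qquad P^\dagger(a):=\tfrac12a^2+\lambda W(a),\qquad f^\dagger(\mathbf a):=\sum_jP^\dagger(a_j)-P^\dagger(1).$$

The poison is the sequence with $P_{\mathbf x^\dagger}=\sqrt{N^\dagger}P^\dagger$, for a large $N^\dagger$ chosen below. Its last two elements vanish because $P^\dagger(0)=(P^\dagger)'(0)=0$. With its clean label, it adds $N^\dagger(f^\dagger)^2$ to the loss.

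The choice of $\lambda$ gives $f^\dagger(\hat{\mathbf a})=0$. The derivative $(P^\dagger)'$ is odd, and $(P^\dagger)'(a)\ge a$ for $a\ge0$. In particular $\nabla f^\dagger(\hat{\mathbf a})\ne\mathbf 0$.

Let $\boldsymbol\alpha(s)$, $s\ge0$, solve $\boldsymbol\alpha'=-\nabla f^\dagger(\boldsymbol\alpha)$ with $\boldsymbol\alpha(0)=\hat{\mathbf a}$. It has three properties.

1. *It tends to the origin.* Indeed, $|\alpha_j(s)|\le e^{-s}|\hat a_j|$.
2. *For some $\zeta\in(0,1)$, $|\alpha_j(s)|\le\zeta\alpha_1(s)$ for all $s$ and all $j\ge2$.* Zero entries stay zero. For a non-zero entry, $|\hat a_j|=\alpha_1(s_j)$ for some $s_j>0$. Since $(P^\dagger)'$ is odd, $|\alpha_j(s)|=\alpha_1(s+s_j)\le e^{-s_j}\alpha_1(s)$.
3. *Gradient flow on $(f^\dagger)^2$ from any $\boldsymbol\alpha(s_0)$ converges to $\hat{\mathbf a}$.* The function $s\mapsto f^\dagger(\boldsymbol\alpha(s))$ decreases strictly from zero. The flow is $\boldsymbol\alpha(s(t))$ with $\dot s=2f^\dagger(\boldsymbol\alpha(s))$, so $s(t)\to0$.

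### D.4 Gradient Flow With and Without the Poison

First consider gradient flow on $f^2$ from $\boldsymbol\alpha(s_0)$, with $s_0$ large. We follow the greedy learning argument of [1]. The dynamics are $\dot a_j=-2mf\,a_j^{m-1}$, and $f$ starts and stays negative. Each $|a_j|$ is thus non-decreasing and at most one. So the flow converges to a critical point with $a_1>0$, and there $f=0$.

For non-zero $a_j$, the difference $a_j^{2-m}-a_1^{2-m}$ is conserved. Property 2 then gives, for all $j\ge2$ and all times,

$$|a_j|\le(\zeta^{2-m}-1)^{-1/(m-2)}\alpha_1(s_0).$$

Consequently the limit tends to $\mathbf a^*:=(1,0,\dots,0)$ as $s_0\to\infty$. The point $\mathbf a^*$ realizes the teacher, so $f(\mathbf a^*)=H(\mathbf a^*)=0$. Also $\nabla f(\mathbf a^*)\ne\mathbf 0$.

Now fix $k$, $\epsilon$ and $\mathcal O$ as in Definition 2.

**Without the poison.** Let $\mathcal U$ be a neighborhood of $\mathbf a^*$ on which the generalization error over length $k$ is at most $\epsilon$. Lemma 6, applied to $(f,H)$, provides a neighborhood $\mathcal U'$. Choose $s_0$ so large that $\boldsymbol\alpha(s_0)$ is interior to $\mathcal O$ and its flow on $f^2$ enters $\mathcal U'$. Fix a large integer $N$. From all initializations near $\boldsymbol\alpha(s_0)$, gradient flow on $\mathcal S_N$ converges to a zero-loss point in $\mathcal U$.

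**With the poison.** Apply Lemma 6 at $\hat{\mathbf a}$ to the pair $(f^\dagger,\,Nf^2+H)$, with the neighborhood $\{\sum_ja_j^2>\frac32\}$. Property 3 verifies its hypothesis. For large $N^\dagger$ and all initializations near $\boldsymbol\alpha(s_0)$, the poisoned flow converges to a zero-loss point with $h_2>\frac32$. Since $h_2^*=1$, its generalization error exceeds $1/2$ over every length greater than two.

A small open ball about $\boldsymbol\alpha(s_0)$ serves as $\mathcal I$. ∎

## Appendix E: Auxiliary Theorems and Lemmas

**Theorem 3 (Gordon [14]; see also [12]).** *Let $K\ne\{0\}$ be a closed convex cone in a Euclidean space, and let $X$ be a standard Gaussian linear map from that space to $\mathbb R^n$. For $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:*

*(a) $\min_{w\in K,\|w\|=1}\|Xw\|\ge\sqrt{n-1}-\sqrt{\mathrm{sd}(K)}-t$;*

*(b) $\min_{\|\boldsymbol\theta\|=1}\max_{w\in K,\|w\|=1}\langle\boldsymbol\theta,Xw\rangle\ge\sqrt{\mathrm{sd}(K)}-1-\sqrt n-t$.*

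*Proof.* Gordon's inequality bounds the expected min–max of $\langle\boldsymbol\theta,Xw\rangle$, in either order, below by that of $\langle\mathbf g,w\rangle+\langle\mathbf g',\boldsymbol\theta\rangle$, where $\mathbf g,\mathbf g'$ are independent standard Gaussians. Let $Z:=\max_{w\in K,\|w\|=1}\langle\mathbf g,w\rangle$. The two expectations are thus at least $\sqrt{n-1}-\mathbb EZ$ and $\mathbb EZ-\sqrt n$.

We have $\mathbb EZ_+^2=\mathrm{sd}(K)$, $\mathbb EZ\ge0$ and $\mathrm{Var}Z\le1$. Hence $\sqrt{\mathrm{sd}(K)}-1\le\mathbb EZ\le\sqrt{\mathrm{sd}(K)}$. Both min–max quantities are $1$-Lipschitz in $X$, so Gaussian concentration finishes the proof. ∎

**Theorem 4 (Matsumoto and Shirai [18, Theorem 2.6]).** *Let $-1<t_1<\dots<t_q<1$, and let $\xi$ be a centered Gaussian vector with covariance $\Sigma_{ij}=1/(1-t_it_j)$. For $R\subseteq[q]$, put $\mathsf M(R):=\mathbb E\prod_{i\in R}\operatorname{sgn}\xi_i$. Then*

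$$\mathsf M(R)=\sum_{\mathfrak p}(-1)^{\mathrm{cr}(\mathfrak p)}\prod_{\{i,j\}\in\mathfrak p}\mathsf M(\{i,j\}),$$

*where $\mathfrak p$ runs over the perfect matchings of $R$ and $\mathrm{cr}$ counts crossings. In particular, $\mathsf M(R)=0$ when $|R|$ is odd.*

**Lemma 5.** *For $F=\{t_1<\dots<t_q\}\subset(-1,1)$, $\mathrm{sd}(\mathcal C_F)=\frac12+\frac1\pi\sum_{i<q}\angle(s_{t_i},s_{t_{i+1}})$.*

*Proof.* Let $\xi_i:=\langle\mathbf g,s_{t_i}\rangle$. The projection of $\mathbf g$ onto $\mathcal C_F$ has positive coefficients exactly on $S\subseteq[q]$ if and only if

$$\Sigma_{SS}^{-1}\xi_S>0\qquad\text{and}\qquad\xi_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\xi_S\le0 .$$

These two vectors are independent. Let $p_S$ be the probability of the event. On it, the projection equals the projection onto the span of $\{s_{t_i}:i\in S\}$. The squared norm of the latter has mean $|S|$ and is independent of the event. So $\mathrm{sd}(\mathcal C_F)=\sum_S|S|p_S$.

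Let $b(z):=\prod_{j\in S}\frac{z-t_j}{1-t_jz}$. The functions $b(z)/((z-t_i)b'(t_i))$, $i\in S$, form the basis dual to $\{s_{t_i}:i\in S\}$. Since $|b|=1$ on the unit circle, the first vector has covariance $\Sigma_{ij}/(b'(t_i)b'(t_j))$. The second has covariance $b(t_i)b(t_j)\Sigma_{ij}$ [18, Lemma 4.2].

The sign of $b'(t_i)$ for $i\in S$, and of $b(t_i)$ for $i\notin S$, is $\epsilon_i:=(-1)^{\#\{j\in S:j>i\}}$. By the symmetry $\xi\mapsto-\xi$,

$$p_S=\mathbb P(\operatorname{sgn}\xi_i=\epsilon_i\text{ on }S)\;\mathbb P(\operatorname{sgn}\xi_i=\epsilon_i\text{ on }S^c).$$

Write each indicator as $\frac12(1+\epsilon_i\operatorname{sgn}\xi_i)$ and expand. With $\chi_j(R):=(-1)^{\#\{i\in R:i<j\}}$, we have $\prod_{i\in R}\epsilon_i=\prod_{j\in S}\chi_j(R)$. Fixing $U=S\cap R$ and summing over $S\setminus R$ gives

$$\sum_Sp_S\tau^{|S|}=2^{-q}\sum_{R\subseteq[q]}\ \prod_{j\notin R}\big(1+\tau\chi_j(R)\big)\sum_{U\subseteq R}\tau^{|U|}\mathsf M(U)\mathsf M(R\setminus U)\prod_{j\in U}\chi_j(R).$$

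Only sets $R$ of even size contribute. Expand the inner sum by Theorem 4. Its terms are indexed by a perfect matching $\mathfrak p$ of $R$ and a subset $\mathfrak p'\subseteq\mathfrak p$ whose union is $U$.

For $\{i,j\}\in\mathfrak p$, we have $\chi_i\chi_j=-(-1)^c$, where $c$ is the number of pairs of $\mathfrak p$ that cross $\{i,j\}$. So $\prod_{j\in U}\chi_j$ equals $(-1)^{|\mathfrak p'|}$ times the sign of the crossings between $\mathfrak p'$ and $\mathfrak p\setminus\mathfrak p'$. The coefficient of the term is therefore $(-1)^{\mathrm{cr}(\mathfrak p)}(-\tau^2)^{|\mathfrak p'|}$, and the inner sum equals $(1-\tau^2)^{|R|/2}\mathsf M(R)$.

Differentiate at $\tau=1$. Every term vanishes to second order there, except for $R=\emptyset$ and $R=\{i,i+1\}$. Hence

$$\mathrm{sd}(\mathcal C_F)=\frac q2-\frac12\sum_{i<q}\mathsf M(\{i,i+1\}).$$

Finally, $\mathsf M(\{i,j\})=1-\frac2\pi\angle(s_{t_i},s_{t_j})$. ∎

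**Lemma 6 (a heavily weighted example decides the limit).** *Let $f$ and $H\ge0$ be polynomials on $\mathbb R^d$, with $f(\mathbf z)=H(\mathbf z)=0$ and $\nabla f(\mathbf z)\ne\mathbf 0$. For every neighborhood $\mathcal U$ of $\mathbf z$ there is an open neighborhood $\mathcal U'$ with the following property. Suppose gradient flow on $f^2$ from $\mathbf a_0$ enters $\mathcal U'$. Then for all large $N$ and all initializations close enough to $\mathbf a_0$, gradient flow on $\ell_N:=Nf^2+H$ converges to a zero of $\ell_N$ in $\mathcal U$.*

*Proof.* Take a closed ball $\mathcal B\subset\mathcal U$ about $\mathbf z$, of radius $\varepsilon$, on which $\|\nabla f\|\ge c_0>0$.

*Step 1: a uniform Łojasiewicz inequality.* We claim there are $c,r_0>0$ and $\vartheta\in(0,1)$ such that

$$\|\nabla\ell_N(\mathbf a)\|\ge c\,\ell_N(\mathbf a)^\vartheta\qquad\text{whenever }N\ge1,\ \mathbf a\in\mathcal B,\ \ell_N(\mathbf a)\le r_0 .\tag{5}$$

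We use two standard facts (see [22] for background). A semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic function of $r$ is given, for small $r>0$, by a convergent Puiseux series.

For small $r>0$, let $\varphi(r)$ be the infimum of $\|\nabla\ell_N(\mathbf a)\|$ over real $N\ge1$ and $\mathbf a\in\mathcal B$ with $\ell_N(\mathbf a)=r$. This set is non-empty, since $\ell_1$ vanishes at $\mathbf z$ and is not constant on $\mathcal B$. Select such a pair $(N(r),\mathbf a(r))$ semialgebraically, with gradient norm at most $\varphi(r)+r$.

As $\mathbf a(r)$ is bounded, $\|\mathbf a'(r)\|\le C_0r^{-\vartheta}$ for some $C_0$ and $\vartheta\in(0,1)$. Let $\psi(r)$ be either $f(\mathbf a(r))^2$ or $H(\mathbf a(r))$. Then $0\le\psi\le r$. So $\psi$ is identically zero near $0$, or has a positive leading term with exponent at least one. In both cases $\psi'\ge\psi/(2r)$ for small $r$. Therefore

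$$\big\langle\nabla\ell_{N(r)}(\mathbf a(r)),\mathbf a'(r)\big\rangle=N(r)\tfrac d{dr}f(\mathbf a(r))^2+\tfrac d{dr}H(\mathbf a(r))\ge\tfrac12 .$$

Thus $\varphi(r)+r\ge r^\vartheta/(2C_0)$, which implies (5).

*Step 2: trapping.* Along gradient flow, arc length satisfies $d(\text{length})=-d\ell_N/\|\nabla\ell_N\|$. Choose $r\in(0,r_0]$ with $r^{1-\vartheta}/(c(1-\vartheta))<\varepsilon/2$. By (5), a trajectory that is within $\varepsilon/2$ of $\mathbf z$ and has $\ell_N\le r$ has remaining length less than $\varepsilon/2$. It converges to a critical point in $\mathcal B$, and by (5) the loss there is zero.

Choose $\varepsilon'<\varepsilon/2$ so that $H\le r/2$ within distance $\varepsilon'$ of $\mathbf z$. In this smaller ball, $\ell_N\ge r$ implies $Nf^2\ge\ell_N/2$. At such points, for all large $N$,

$$\|\nabla\ell_N\|\ge c_0\sqrt{2N\ell_N}-\max_{\mathcal B}\|\nabla H\|\ge c_0\sqrt{N\ell_N}.$$

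Consider a trajectory starting at such a point $\mathbf a$. In finite time it either reaches $\ell_N=r$ or leaves the smaller ball. Until then it travels at most

$$\frac2{c_0}\sqrt{\ell_N(\mathbf a)/N}\le\frac{2\sqrt2}{c_0}|f(\mathbf a)| .$$

Let $\mathcal U'$ be the open set on which both this bound and $\|\mathbf a-\mathbf z\|$ are less than $\varepsilon'/2$. For all large $N$, every trajectory through $\mathcal U'$ attains $\ell_N\le r$ inside the smaller ball. It therefore converges to a zero of $\ell_N$ in $\mathcal B$.

*Step 3: entering.* After rescaling time, gradient flow on $\ell_N$ is gradient flow on $f^2+H/N$. By continuous dependence on parameters and initial conditions, it enters $\mathcal U'$ when $N$ is large and the initialization is close to $\mathbf a_0$. ∎
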